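# A short proof of robust decentralized tracking in the presence of malfunctioning agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Ling analyzed a total variation (TV) penalized subgradient method that tracks a time-varying optimizer over a network with malfunctioning agents. For smooth, strongly convex local costs and under a consensus condition, they bounded the gap between the penalized and the desired solution. If the desired solution also has bounded variation per step and the stepsize is small, they bounded the tracking error as well. This paper gives a short, self-contained proof of both theorems. The consensus condition is written as one identity per agent. Summing the identities gives the gap. Comparing each identity with the update of its own agent gives the tracking error, because the two differ by a contraction and a bounded vector. No co-coercivity inequality is needed, and the monotonicity of the TV subgradient is never used. The resulting tracking bound holds for each agent separately, has smaller constants, and covers faulty values that change arbitrarily over time.

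**Keywords:** Decentralized optimization; Dynamic optimization; Robust optimization

## 1. Introduction

Let $n$ agents be joined by an undirected graph, and let agent $i$ receive a private cost $f_i^k:\mathbb R^p\to\mathbb R$ at each time $k$. Decentralized dynamic optimization asks the agents to follow the solution of

$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i^k(\tilde x) \tag{1}$$

with one exchange of messages and one local update per time step. The task becomes harder when some agents malfunction and send arbitrary values. Ben-Ameur, Bianchi and Jakubowicz [2] limited the influence of such agents in static problems by a TV penalty. Xu, Li and Ling [1] carried this approach to the dynamic setting. They proved a theorem on consensus and approximation [1, Theorem 1], and a theorem on tracking that builds on it [1, Theorem 2]. Our purpose is to prove both more simply, with no loss of strength.

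Norm penalties have since been studied for stochastic problems, both with a server [3, 4] and over networks [5, 6]. These works also rest on the fact that each message has bounded influence. They treat time-invariant objectives, and we know of no other proof of the two theorems of [1].

The closest argument is therefore that of [1] itself. Its tracking proof, (D.1)–(D.12), expands the squared error of the whole network. It splits the cross term and handles one part by monotonicity of the TV subgradient. It handles the other by the co-coercivity inequality for smooth strongly convex functions [7, Theorem 2.1.12], which it uses without proof. It then splits the quadratic term, absorbs part of it through the stepsize restriction, and takes a square root. We replace these steps by one subtraction at a single agent and an elementary contraction lemma. For the first theorem the saving is more modest: we use the same two principles as [1], stationarity and strong convexity, and each takes one displayed line.

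Our method comes from the study of inexact gradient methods. Viewing a gradient step with bounded error as a perturbed contraction is classical [8, Chapter 4]. Time-varying versions appear in Ajalloeian, Simonetto and Dall'Anese [9, Lemma 1], and, for exact gradients, in Madden, Becker and Dall'Anese [10, Theorem 3.1]. The contraction lemma is also standard. We prove it with the three-point identity [11], used as by Wachsmuth and Wachsmuth [12, proof of Theorem 3.1]. None of these tools is new. What we add is the observation that the consensus condition of [1] reduces the network algorithm to one such inexact method per agent, all with the same target.

The contributions are as follows.

1. For strongly convex differentiable costs, we derive consensus and the approximation gap directly from the consensus condition of [1] (Section 3.2).
2. Adding Lipschitz gradients, bounded variation of the optimum and a stepsize restriction, we prove a tracking bound for each agent. It implies Theorem 2 and Corollary 1 of [1] (Section 3.3).
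3. We show that an intermediate inequality in [1] can fail when the faulty values vary in time. Our proof confirms that the theorem holds in that case too (Section 3.3).

## 2. Problem formulation and algorithm

Let $\mathcal R$ be the set of regular agents, $r=|\mathcal R|$, and let $\mathcal E$ be the set of edges between them. The neighbors $\mathcal N_i$ of $i\in\mathcal R$ consist of the regular neighbors $\mathcal R_i$ and the malfunctioning neighbors $\mathcal M_i$. A malfunctioning agent $j$ sends an arbitrary $z_j^k\in\mathbb R^p$ at time $k$. The regular agents wish to track

$$\tilde x^{k*}:=\arg\min_{\tilde x}\sum_{i\in\mathcal R}f_i^k(\tilde x). \tag{2}$$

Let $A\in\mathbb R^{r\times|\mathcal E|}$ be the incidence matrix, whose column for the edge $(i,j)$ has $1$ in row $i$, $-1$ in row $j$ and zeros elsewhere. Put $B:=A\otimes I_p$. For a stacked vector $x=[x_i]\in\mathbb R^{rp}$, the TV penalized problem of [1] is

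$$x^{k*}:=\arg\min_x F^k(x),\qquad F^k(x):=\sum_{i\in\mathcal R}f_i^k(x_i)+\lambda\|B^Tx\|_1+\lambda\sum_{i\in\mathcal R}\sum_{j\in\mathcal M_i}\|x_i-z_j^k\|_1, \tag{3}$$

where $\lambda>0$ and $\|B^Tx\|_1=\frac12\sum_{i\in\mathcal R}\sum_{j\in\mathcal R_i}\|x_i-x_j\|_1$.

The algorithm of [1] starts from any $x^0$ and uses a stepsize $\alpha>0$. For $k\ge1$, each regular agent computes

$$x_i^k=T_i^k(x_i^{k-1})-\alpha\lambda s_i^k,\qquad T_i^k(w):=w-\alpha\nabla f_i^k(w), \tag{4}$$

with

$$s_i^k:=\sum_{j\in\mathcal R_i}\operatorname{sign}(x_i^{k-1}-x_j^{k-1})+\sum_{j\in\mathcal M_i}\operatorname{sign}(x_i^{k-1}-z_j^{k-1}).$$

The sign acts entrywise, and $\operatorname{sign}(0)$ may be any number in $[-1,1]$. Thus the possible values of $\operatorname{sign}(w)$ are the subgradients of $\|\cdot\|_1$ at $w$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $[y]$ stacks $r$ copies of $y\in\mathbb R^p$. The superscript $k$ is a time index, except in the powers $q^k$ and $c^k$.

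## 3. Performance analysis

Section 3.1 states the hypotheses. Section 3.2 compares (2) with (3), and Section 3.3 bounds the tracking error of (4).

### 3.1. Assumptions

The following assumptions concern all $i\in\mathcal R$, all times $k$ and all $x,y\in\mathbb R^p$.

**Assumption 1** (Lipschitz gradients). $\|\nabla f_i^k(x)-\nabla f_i^k(y)\|\le L_i^k\|x-y\|$.

**Assumption 2** (Strong convexity). Each $f_i^k$ is differentiable and $\langle\nabla f_i^k(x)-\nabla f_i^k(y),x-y\rangle\ge\mu_i^k\|x-y\|^2$, where $\underline\mu:=\inf_{i,k}\mu_i^k>0$.

**Assumption 3** (Bounded variation). $\|\tilde x^{k*}-\tilde x^{(k-1)*}\|\le\Theta$ for $k\ge1$.

These follow from Assumptions 1, 2 and 5 of [1], where $L_i^k$ and $\mu_i^k$ are written $M_{f_i^k}$ and $m_{f_i^k}$. We do not need the other two assumptions of [1], on bounded gradients and connectivity. Write $L^k:=\max_i L_i^k$ and $\mu^k:=\min_i\mu_i^k$.

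The remaining hypothesis of [1] involves the point

$$y^k:=\arg\min_y\ \sum_{i\in\mathcal R}f_i^k(y)+\lambda\sum_{i\in\mathcal R}\sum_{j\in\mathcal M_i}\|y-z_j^k\|_1. \tag{5}$$

**Condition 1** (Consensus condition at time $k$). There are values $v_j^k$ of $\operatorname{sign}(y^k-z_j^k)$ and a vector $u^k\in[-1,1]^{|\mathcal E|p}$ such that $Bu^k+b^k=0$, where $b_i^k:=\nabla f_i^k(y^k)/\lambda+\sum_{j\in\mathcal M_i}v_j^k$.

Read block by block, this equation says

$$\nabla f_i^k(y^k)+\lambda t_i^k=0\quad(i\in\mathcal R),\qquad t_i^k:=(Bu^k)_i+\sum_{j\in\mathcal M_i}v_j^k. \tag{6}$$

Both $s_i^k$ and $t_i^k$ are sums of one vector from $[-1,1]^p$ for each neighbor of $i$. Hence

$$\|s_i^k-t_i^k\|\le2\sqrt p\,|\mathcal N_i|. \tag{7}$$

Relations (6) and (7) drive the whole analysis.

### 3.2. Gap between (2) and (3)

The first result is Theorem 1 of [1]. It is proved in Appendix A.

**Theorem 1.** *Let Assumption 2 hold, and let Condition 1 hold at time $k$. Then $x^{k*}=[y^k]$, so the solution of (3) is consensual, and for every $i\in\mathcal R$,*

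$$\|x_i^{k*}-\tilde x^{k*}\|\le\Delta^k:=\frac{\lambda\sqrt p\,\sum_{l\in\mathcal R}|\mathcal M_l|}{\sum_{l\in\mathcal R}\mu_l^k}. \tag{8}$$

Put $\Delta:=\sup_k\Delta^k$, which is finite because $\underline\mu>0$.

### 3.3. Tracking performance

We need one fact about gradient steps. Appendix B proves it from first principles, without second derivatives.

**Lemma 1.** *Let $f:\mathbb R^p\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $0<\alpha\le1/L$, and let $q>0$ satisfy $q\ge1-\alpha\mu$. Then $T(w):=w-\alpha\nabla f(w)$ is $q$-Lipschitz.*

To state the tracking theorem, recall the two constants of [1]:

$$c:=\sup_k\Big(1-\frac{2\alpha\mu^kL^k}{\mu^k+L^k}\Big)^{1/2},\qquad d:=\Big(8\alpha^2\lambda^2p\sum_{i\in\mathcal R}|\mathcal N_i|^2\Big)^{1/2}.$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let Condition 1 hold at every time $k\ge0$. Suppose that $q\in(0,1)$, and that $\alpha L^k\le1$ and $1-\alpha\mu^k\le q$ for all $k$. Then every regular agent satisfies*

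$$\|x_i^k-x_i^{k*}\|\le q^k\|x_i^0-x_i^{0*}\|+\frac{q(2\Delta+\Theta)+2\alpha\lambda\sqrt p\,|\mathcal N_i|}{1-q}, \tag{9}$$

*and the network satisfies*

$$\|x^k-x^{k*}\|\le q^k\|x^0-x^{0*}\|+\frac{2q\sqrt r\,\Delta+q\sqrt r\,\Theta+d/\sqrt2}{1-q}. \tag{10}$$

*If $\alpha<\inf_k1/(\mu^k+L^k)$, the requirements on $\alpha$ and $q$ are met by $q=c$.*

The proof is in Appendix C. Taking $q=c$ in (10) and enlarging $d/\sqrt2$ to $d$ gives exactly Theorem 2 of [1]. Adding the bound $\|x^{k*}-[\tilde x^{k*}]\|\le\sqrt r\,\Delta$ from Theorem 1 to (10) gives the next statement, which implies Corollary 1 of [1] in the same way.

**Corollary 1.** *Under the hypotheses of Theorem 2,*

$$\|x^k-[\tilde x^{k*}]\|\le q^k\|x^0-x^{0*}\|+\frac{(1+q)\sqrt r\,\Delta+q\sqrt r\,\Theta+d/\sqrt2}{1-q}. \tag{11}$$

**Remark 1.** Identity (6) says that $y^k$ minimizes each tilted local cost $f_i^k+\lambda\langle t_i^k,\cdot\rangle$. Update (4) is a gradient step on that cost with error $\lambda(s_i^k-t_i^k)$. This explains why the agents can be analyzed one at a time.

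Only the size of $s_i^k$ matters in the proof. The bounds therefore survive if messages are delayed, corrupted or dropped. They even hold with $s_i^k=0$, so neither they nor the bounds of [1] quantify the benefit of cooperation.

This indifference to the messages also settles a point about time indices. The algorithm uses $z_j^{k-1}$, whereas (3) contains $z_j^k$. The proof in [1] treats the sign terms as a subgradient of the penalty at time $k$. That is correct for constant faulty values, but not for general time-varying ones.

**Example 1.** Take one regular agent with one malfunctioning neighbor. Let $p=\lambda=1$, $f^k(x)=x^2/2$, $\mu^k=L^k=1$ and $0<\alpha<1/2$. Let $z^0=-2$, $z^k=2$ for $k\ge1$, and $x^0=-1$. There are no regular edges, so Condition 1 is just the optimality condition of (5) and always holds.

Here $x^{1*}=1$, and (4) gives $x^1=-1$. Inequality (D.9) of [1] at $k=1$ reads

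$$4\le4(1-\alpha)+8\alpha^2,$$

which is false. Our one-step bound (C.1) below, with $q=1-\alpha$, reads $2\le2(1-\alpha)+2\alpha$ and holds with equality.

## 4. Conclusion

For smooth, strongly convex costs, both theorems of Xu, Li and Ling follow from the local form (6) of their consensus condition. The identity certifies the consensual solution, its sum bounds the gap, and its difference with the update bounds the tracking error. The argument uses the messages only through their bounded influence. A bound that improves with cooperation would have to use the directions of the sign terms as well, and we leave this to future work.

## Appendix A. Proof of Theorem 1

**Proof.** We omit the index $k$. Since $u$ has entries in $[-1,1]$ and $B^T[y]=0$, we have $\|B^Tx\|_1\ge\langle Bu,x-[y]\rangle$ for every $x$. Add the subgradient inequalities at $y$ for the other terms of $F$. By (6),

$$F(x)-F([y])\ge\sum_{i\in\mathcal R}\langle\nabla f_i(y)+\lambda t_i,\ x_i-y\rangle=0.$$

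As $F$ is strongly convex, $[y]$ is its unique minimizer.

Now sum (6) over $i$. The terms $(Bu)_i$ cancel, because every column of $A$ sums to zero. Also $\sum_i\nabla f_i(\tilde x^*)=0$ by (2). With $\delta:=y-\tilde x^*$, Assumption 2 and $\|v_j\|\le\sqrt p$ give

$$\sum_{i\in\mathcal R}\mu_i\|\delta\|^2\le\sum_{i\in\mathcal R}\langle\nabla f_i(y)-\nabla f_i(\tilde x^*),\delta\rangle=-\lambda\sum_{i\in\mathcal R}\sum_{j\in\mathcal M_i}\langle v_j,\delta\rangle\le\lambda\sqrt p\sum_{i\in\mathcal R}|\mathcal M_i|\,\|\delta\|.$$

This proves (8). □

## Appendix B. Proof of Lemma 1

**Proof.** The map $T$ is the gradient of $\varphi:=\frac12\|\cdot\|^2-\alpha f$, and the hypotheses give

$$0\le\langle T(a)-T(b),a-b\rangle\le q\|a-b\|^2\quad\text{for all }a,b.$$

Integrating along the segment from $b$ to $a$ shows that

$$D(a,b):=\varphi(a)-\varphi(b)-\langle T(b),a-b\rangle$$

lies between $0$ and $\frac q2\|a-b\|^2$. For any $x,y,h$, the values of $\varphi$ cancel in the identity below, so

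$$\langle T(x)-T(y),h\rangle=D(y+h,y)+D(y,x)-D(y+h,x)\le\tfrac q2\|h\|^2+\tfrac q2\|x-y\|^2.$$

Choose $h=(T(x)-T(y))/q$. The left side becomes $q\|h\|^2$, so $\|h\|\le\|x-y\|$. □

## Appendix C. Proof of Theorem 2

**Proof.** By (6), $y^k=T_i^k(y^k)-\alpha\lambda t_i^k$. Subtract this from (4), and apply Lemma 1 and (7):

$$\|x_i^k-y^k\|\le q\|x_i^{k-1}-y^k\|+2\alpha\lambda\sqrt p\,|\mathcal N_i|. \tag{C.1}$$

Theorem 1 and Assumption 3 give $x_i^{k*}=y^k$ and $\|y^k-y^{k-1}\|\le2\Delta+\Theta$. Hence $e_i^k:=\|x_i^k-x_i^{k*}\|$ satisfies

$$e_i^k\le q\,e_i^{k-1}+q(2\Delta+\Theta)+2\alpha\lambda\sqrt p\,|\mathcal N_i|.$$

Summing the geometric series gives (9). Taking the Euclidean norm of (9) over $i\in\mathcal R$ and using the triangle inequality gives (10).

It remains to check the constant $c$. Let $\alpha<\inf_k1/(\mu^k+L^k)$, and write $\mu=\mu^k$, $L=L^k$. Then $\alpha\mu\le\alpha L<1$, and

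$$1-\frac{2\alpha\mu L}{\mu+L}=(1-\alpha\mu)^2+\alpha\mu^2\Big(\frac2{\mu+L}-\alpha\Big)\ge(1-\alpha\mu)^2.$$

So $c\ge1-\alpha\mu^k>0$ for all $k$. Finally, $L\ge\mu$ gives $c^2\le1-\alpha\underline\mu<1$. □
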